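\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\def\mc{\mathcal}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stabilizing Kronecker Composite Estimators with Local Gains: Periodic Designs for Almost All Weights and NP-Hardness of Constant Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single time-scale distributed estimation, the error of $N$ agents tracking an $n$-dimensional plant is governed by the Kronecker product $W\otimes A$ of the consensus weights and the system matrix. The network is commonly designed to make this composite system observable. The gain must be block-diagonal, however, so observability does not settle whether a stable estimator exists. We address this question for strongly connected networks with self-links. For nonsingular $W$ and $A$, we give a necessary and sufficient condition for stabilizing time-varying local gains to exist. For every detectable plant, however unstable, and almost every stochastic $W$, we construct stabilizing periodic local gains that need no extra state or communication. Period $(2n+5)N$ always suffices, and period $7N$ suffices if no quotient of two distinct nonzero eigenvalues of $A$ is a root of unity. For observable nonsingular plants, all $nN$ Floquet multipliers can be assigned. On a ring, some plants need period at least $N/2$ for an open set of weights. Constant gains behave differently. On a long line with two end sensors, they fail for every stochastic $W$. Deciding whether a directed network admits stochastic weights and stabilizing constant gains is NP-hard, already for a fixed two-state plant.
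\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{D}{istributed} estimation asks a network of agents to track a dynamical system that none of them may be able to observe alone. In the simplest protocols, each agent averages its neighbors' predictions once per sampling period, with one scalar weight per link, and then applies a local correction. This structure appears in diffusion filtering~\cite{CS} and in single time-scale estimators~\cite{DK13,DP,survey}. Its error evolves on the Kronecker product of the sensor network and the system digraph.

Doostmohammadian and Khan~\cite{DK} study the structural observability of such composite networks; see~\cite{Hao} for numerical criteria. Their main application is that, for a plant of full structural rank (S-rank), a strongly connected network with self-links makes the pair $(W\otimes A,D_H)$ observable. Bounded estimation error is then inferred from observability. This inference is classical for an unconstrained gain, but an agent can only correct its own estimate, so the gain is block-diagonal. Khan and Jadbabaie~\cite{KJ} note that the resulting matrix inequalities may be infeasible, and for a related protocol they guarantee stability when $\|A\|_2$ is below a \textit{network tracking capacity}. Later designs search for a constant gain by cone-complementarity iterations~\cite{DK13,DP}, with stabilizability again deduced from strong connectivity in~\cite[Lemma 2]{DP}.

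Observers known to handle all jointly observable plants use a richer architecture. Park and Martins~\cite{PM} keep scalar weights but add internal states. Wang and Morse~\cite{WM} use matrix weights and additional states, and Mitra and Sundaram~\cite{MS} use different weights for different sub-states. The recent design of Fattore \textit{et al.}~\cite{Fattore} has one coupling gain per Jordan miniblock and requires inequalities between the plant and network spectra. To our knowledge, it has remained open whether the plain protocol can track every detectable plant.

In this paper we show that the answer depends on whether the gain may vary in time, as it may in~\cite{DK}. Throughout, the network is strongly connected and has all self-links.
\begin{enumerate}
\item For given nonsingular $W$ and $A$, stabilizing local gains exist exactly when the composite system is detectable and is stabilizable from the sensing agents (Theorem~\ref{thm_exact}).
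\item For almost every $W$, periodic local gains track the plant if and only if it is detectable (Theorem~\ref{thm_main}). There is no bound on the instability and no S-rank condition. Unless eigenvalues of $A$ differ by root-of-unity factors, period $7N$ is enough for every $n$. The linear order in $N$ is optimal (Theorem~\ref{thm_ring}).
\item With constant gains, strong connectivity is insufficient even when the stochastic weights are optimized (Theorem~\ref{thm_line}). Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time test characterizes the networks that work (Theorem~\ref{thm_np}). Both results use networks in which most agents only relay.
\end{enumerate}

Time-varying feedback has long been known to remove decentralized fixed modes~\cite{AM}. For single-input single-output plants, memoryless time-varying feedback was used for pole assignment by Aeyels and Willems~\cite{AW} and for state nullification by Artstein and Weiss~\cite{ArW}. Theorem~\ref{thm_exact} carries the nullification idea of~\cite{ArW} to many agents. The last step of Theorem~\ref{thm_main} adapts the linearization at a degenerate compensator from~\cite{Wang,RSW}. The new ingredients are an explicit degenerate periodic gain, built from the characteristic polynomial of $W$, and a proof that the linearization is onto within $O(N)$ steps.

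Section~\ref{sec_prob} formulates the problems and collects the tools. Section~\ref{sec_exact} treats a given weight matrix, and Section~\ref{sec_main} proves the main results. Section~\ref{sec_app} applies them to structured systems, Section~\ref{sec_ex} gives examples, and Section~\ref{sec_con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec_prob}
\subsection{Problem Statement}
The plant is $x_k=Ax_{k-1}+\text{noise}$, with $A\in\R^{n\times n}$. Agent $i\in\{1,\dots,N\}$ measures $y^i_k=H_ix_k+\text{noise}$, where $H_i$ may be zero. The matrix $H$ stacks all the $H_i$. The agents communicate over a digraph $\mc{G}$, and $\mc{N}(i)$ is the set of agents with a link to $i$. Let $\mc{W}(\mc{G})$ be the set of row-stochastic matrices with $W_{ij}>0$ exactly when $j\in\mc{N}(i)$. The protocol is
\begin{align}
\widehat{x}^i_{k|k-1}&=\sum_{j\in\mc{N}(i)}W_{ij}A\,\widehat{x}^j_{k-1|k-1},\label{eq_p}\\
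\widehat{x}^i_{k|k}&=\widehat{x}^i_{k|k-1}+K^i_k\big(z^i_k-C_i\widehat{x}^i_{k|k-1}\big).\label{eq_c}
\end{align}
With \textit{own measurements}, $z^i_k=y^i_k$ and $C_i=H_i$. With \textit{observation fusion}, as in~\cite{DK}, $z^i_k=\sum_{j\in\mc{N}(i)}H_j^\top y^j_k$ and $C_i=\sum_{j\in\mc{N}(i)}H_j^\top H_j$. Our theorems cover both versions. In both, $\bigcap_i\ker C_i=\ker H$.

Put $F=W\otimes A$ and $D_H=\diag(C_1,\dots,C_N)$. A \textit{local gain} is a real block-diagonal matrix $K_k=\diag(K^1_k,\dots,K^N_k)$. Without noise, the stacked error satisfies
\begin{equation}\label{eq_err}
e_k=J_kFe_{k-1},\qquad J_k=I-K_kD_H.
\end{equation}
A sequence of local gains is \textit{stabilizing} if $e_k\to0$ for every $e_0$. For gains of period $T$, this means that the monodromy matrix $\Psi=J_TF\cdots J_1F$ has spectral radius $\rho(\Psi)<1$. The convergence is then exponential, so noise with bounded second moments produces a bounded mean squared error.

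\begin{prob}\label{prob1}
Given $W$, decide whether stabilizing local gains exist.
\end{prob}
\begin{prob}\label{prob2}
Given $\mc{G}$, determine which plants can be tracked, and how much time variation the gains need.
\end{prob}

\textit{Assumptions:} The network $\mc{G}$ is strongly connected (SC) and self-damped, that is, $i\in\mc{N}(i)$ for all $i$. The gains are designed offline from $W$, $A$ and the $C_i$.

We write $\delta_i$ for the $i$th unit vector of $\R^N$, and $x^i$ for the $i$th block of a row or column $x$ of length $nN$. The set $\mc{W}(\mc{G})$ is open in the affine space of real matrices with unit row sums and support in $\mc{G}$. ``Almost every $W$'' refers to Lebesgue measure on this space.

\subsection{Some Useful Lemmas and Definitions}
Let $\mathbb{F}$ be the countable field generated by the eigenvalues of $A$. Write $\det(zI-W)=\sum_{t=0}^N\gamma_tz^{N-t}$ and define
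\begin{equation}\label{eq_B}
B_0=I,\qquad B_t=WB_{t-1}+\gamma_tI\quad(1\le t\le N).
\end{equation}
The Cayley--Hamilton theorem gives $B_N=0$.

\begin{defn}
A matrix $W$ with eigenvalues $\mu_1,\dots,\mu_N$ is \textit{regular} if the following hold.

(R1) The eigenvalues are simple, and no left or right eigenvector has a zero entry.

(R2) No nonzero homogeneous polynomial over $\mathbb{F}$ vanishes at $(\mu_1,\dots,\mu_N)$.

(R3) For $0\le t<N$, all diagonal entries of $B_t$ and $WB_t$ are nonzero.
\end{defn}
By (R2), a regular matrix is nonsingular.

\begin{lem}\label{lem_reg}
Almost every $W\in\mc{W}(\mc{G})$ is regular.
\end{lem}
\begin{proof}
By~\cite[Theorem 5.6]{PM}, almost every weighted Laplacian $L$ of an SC digraph satisfies (R1). Apply this to $L=I-W$.

The entries in (R3) are polynomials in $W$. At $W=I$ they equal $(-1)^t\binom{N-1}{t}\neq0$, so they are nonzero almost everywhere.

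For (R2), take a nonzero homogeneous polynomial and multiply its images under all permutations of the variables. The product is symmetric, so its value at the eigenvalues is a polynomial in $W$. It is also homogeneous and nonzero, so it is nonzero at some real point $(1,\mu_2,\dots,\mu_N)$. Choose a spanning tree directed away from agent 1. Put $W_{11}=1$, and let agent $i\ne1$ give weight $\mu_i$ to itself and $1-\mu_i$ to its parent. This matrix lies in our affine space and has the chosen spectrum. Each polynomial therefore excludes only a null set, and there are countably many.
\end{proof}

\begin{lem}\label{lem_sparse}
Let $W$ be regular.

(i) For each $i$, any $N$ of the vectors $W^t\delta_i$, $t\ge0$, are linearly independent.

(ii) Let $\pi$ be a monic polynomial of degree $r\ge1$ whose roots are nonzero eigenvalues of $A$. Let $y^1,\dots,y^N$ be complex sequences satisfying the linear recurrence with characteristic polynomial $\pi$. If $\sum_j\mu_j^ty^j_t$ is nonzero for at most $N-1$ of the times $t=1,\dots,r(2N-1)$, then every $y^j$ is zero.
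\end{lem}
\begin{proof}
(i) By (R1), $\delta_i$ has no zero coordinate in an eigenbasis of $W$. By (R2), $\det[\mu_j^{t_l}]\ne0$ for distinct $t_1,\dots,t_N$.

(ii) Cut the times into $2N-1$ intervals of length $r$. The sum vanishes on $N$ of them, say $I_1<\dots<I_N$. Let $\Gamma$ be the invertible companion matrix that shifts $(y_t,\dots,y_{t+r-1})^\top$ by one step, and let $\chi_t$ be the first row of $\Gamma^t$. The $rN$ initial values solve a square homogeneous system with rows
\[
[\,\mu_1^t\chi_t,\ \dots,\ \mu_N^t\chi_t\,],\qquad t\in I_1\cup\dots\cup I_N.
\]
Its determinant is a homogeneous polynomial over $\mathbb{F}$ in the $\mu_j$. Expand it along the $N$ column groups. Each term assigns $r$ times to each $j$, and the exponent of $\mu_j$ is their sum. The assignment $j\mapsto I_j$ is the only one giving its monomial, since $I_1$ alone has the least possible sum, then $I_2$ among the remaining times, and so on. Its coefficient is $\pm\prod_j\det\Gamma^{\min I_j}\neq0$. By (R2), the system is nonsingular.
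\end{proof}

\begin{lem}\label{lem_cross}
Let $s_1,s_2,t_1,t_2$ be distinct nodes of a digraph that has no node-disjoint paths $s_1\to t_1$ and $s_2\to t_2$. Let $(W_0)_{ij}\ge0$ be the weight of its link $j\to i$. If $w\ge0$ and $w\rho(W_0)<1$, then $Y=(I-wW_0)^{-1}$ satisfies $Y_{t_1s_1}Y_{t_2s_2}\le Y_{t_2s_1}Y_{t_1s_2}$.
\end{lem}
\begin{proof}
Call a pair of walks, starting at $s_1$ and $s_2$, admissible if the second avoids the loop erasure of the first. Fomin's identity~\cite{Fomin} states that $Y_{t_1s_1}Y_{t_2s_2}-Y_{t_2s_1}Y_{t_1s_2}$ is the $wW_0$-weight of the admissible pairs ending at $(t_1,t_2)$, minus that of those ending at $(t_2,t_1)$. A pair of the first kind would contain two disjoint paths, so none exists.
\end{proof}

\section{Exact Conditions for a Given Weight Matrix}\label{sec_exact}
We first solve Problem~\ref{prob1} for nonsingular factors. Let $S=\{i:C_i\ne0\}$ be the set of \textit{sensing agents}, and let $E_S$ have columns $\delta_i$, $i\in S$.

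\begin{thm}\label{thm_exact}
Let $W\in\mc{W}(\mc{G})$ and $A$ be nonsingular. The following are equivalent.

(a) Some sequence of local gains is stabilizing.

(b) Some periodic sequence of local gains is stabilizing.

(c) The pair $(W\otimes A,D_H)$ is detectable, and $|\mu|\rho(A)<1$ for every uncontrollable eigenvalue $\mu$ of $(W,E_S)$.
\end{thm}
\begin{proof}
Let $\mc{U}$ be the unobservable subspace of $(F,D_H)$. Let $\mc{R}=\mc{R}_W\otimes\R^n$, where $\mc{R}_W$ is the controllable subspace of $(W,E_S)$. The map $F$ sends each of $\mc{U}$ and $\mc{R}$ onto itself. Every $J_k$ acts as the identity on $\mc{U}$ and on $\R^{nN}/\mc{R}$. Condition (c) says that $F$ is Schur stable on these last two spaces, so (a) implies (c). Clearly (b) implies (a).

For the remaining implication, we first show that \textit{each $x\in\mc{R}\setminus\mc{U}$ is sent to zero by a finite sequence of local gains}. Use zero gains until the predicted error $p=F^sx$, $s\ge1$, has $D_Hp\ne0$. Call this time $0$, write $p_0=p$, and number the agents so that $C_1p_0^1\ne0$. Let $d_i\le N-1$ be the distance from agent 1 to agent $i$. For $0\le t\le3N-2$ consider the control system
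\[
e_t=p_t+\sum_{i\in S,\ d_i\le t}\delta_i\otimes u^i_t,\qquad p_{t+1}=Fe_t.
\]
From time $N-1$ on, all sensing agents have inputs. As $A$ is nonsingular, any $N$ consecutive such times can move the state to any point of $\mc{R}$. Hence the input sequences with $e_{3N-2}=0$ form a nonempty affine space $\mc{I}$, in which the inputs up to time $2N-2$ are arbitrary.

Fix $i\in S$ and $t\ge d_i$. We check that $C_ip^i_t$ is not identically zero on $\mc{I}$. For $t=0$ this holds by construction. For $1\le t\le2N-2$, this output depends on the free input $u^1_0$ through $(W^t)_{i1}C_iA^t$, which is nonzero because $\mc{G}$ is self-damped. For $t\ge2N-1$, choose $u$ with $C_iu\ne0$ and use the preceding $N$ times to reach $p_t=\delta_i\otimes u$. Then apply $u^i_t=-u$ and no further input.

A real affine space is not a finite union of proper affine subspaces. So some element of $\mc{I}$ makes all these outputs nonzero. The local gains
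\[
K^i_t=-u^i_t(C_ip^i_t)^\top/\|C_ip^i_t\|^2\qquad(i\in S,\ d_i\le t),
\]
with all other gains zero, reproduce its trajectory. This proves the claim.

Now start from the one-step transition matrix $\Psi=F$. While $\Psi\mc{R}\not\subseteq\mc{U}$, append a gain sequence that annihilates a vector of $\Psi\mc{R}\setminus\mc{U}$. Each round lowers $\dim\Psi\mc{R}$, so the process ends. The final $\Psi$ is zero on $\mc{R}/(\mc{R}\cap\mc{U})$, and it is a power of $F$ on $\mc{R}\cap\mc{U}$ and on $\R^{nN}/\mc{R}$. Under (c) we get $\rho(\Psi)<1$, and periodic repetition proves (b).
\end{proof}

If every agent senses, the second condition in (c) is empty. For nonsingular factors, the inference made in~\cite{DK} is then correct, provided the gain may vary in time. Section~\ref{sec_ex} shows that the second condition cannot be dropped in general.

\section{Main Results}\label{sec_main}
\subsection{Periodic Gains}
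Let $q(T)$ be the largest number of distinct nonzero eigenvalues of $A$ with a common $T$th power. Always $q(T)\le n$. If no quotient of two distinct nonzero eigenvalues is a root of unity, then $q(T)\le1$. Repeated eigenvalues do not increase $q(T)$.

\begin{thm}\label{thm_main}
Let $\mc{G}$ be SC and self-damped, and let $(A,H)$ be any plant. For every regular $W\in\mc{W}(\mc{G})$, hence for almost every $W$, and every period
\begin{equation}\label{eq_T}
T\ge(2q(T)+5)N,
\end{equation}
the following hold.

(i) If $A$ is nonsingular and $(A,H)$ is observable, then $T$-periodic local gains can make $\det(zI-\Psi)$ equal to any real monic polynomial of degree $nN$.

(ii) Stabilizing $T$-periodic local gains exist if and only if $(A,H)$ is detectable.

(iii) If $(A,H)$ has no nonzero unobservable eigenvalue, then $T$-periodic local gains can make $\Psi$ nilpotent.
\end{thm}

The idea is as follows. Once per period, one agent writes a very large multiple of its innovation into its own estimate. During the next $N$ steps it cancels this pulse across the network. Small changes in the cancelling gains leave a residue of ordinary size, and the residue can be any vector of $\R^{nN}$. The agent thus imitates a centralized gain. The rest of the period makes the whole error visible in that single innovation.

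In the next two lemmas, $W$ is regular and the hypotheses of (i) hold. Choose a real $A$-invariant subspace $\Xi$ of dimension one or two. By observability, some row $h$ of some $C_i$ is nonzero on $\Xi$; say $i=1$. Since $A\Xi=\Xi$, there is $\xi\in\Xi$ with $hA^t\xi\ne0$ for $0\le t\le N$. Define
\[
c=\delta_1^\top\otimes h,\qquad v=\delta_1\otimes\xi,\qquad \mc{X}=\R^N\otimes\Xi.
\]
Then $cv\ne0$ and $F\mc{X}=\mc{X}$. For every $u\in\R^n$, the matrix $I+(\delta_1\otimes u)c$ equals $I-KD_H$ for a local gain $K$.

\begin{lem}\label{lem_pulse}
There are local gains at times $1,\dots,N$, analytic in $y\in\R^{nN}$ near $0$, such that $Q(y)=J_NF\cdots J_1F$ satisfies $Q(y)v=y$. Moreover, $\ker Q(0)$ is spanned by $v$, and the range of $Q(0)-F^N$ lies in $\mc{X}$.
\end{lem}
\begin{proof}
Consider $e_0=v$ and $e_t=Fe_{t-1}+\delta_1\otimes u_t$. By Lemma~\ref{lem_sparse}(i), the condition $e_N=y$ determines $u_1,\dots,u_N$ as affine functions of $y$. By~\eqref{eq_B}, the solution for $y=0$ is
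\[
u_t=\gamma_tA^t\xi,\qquad e_t=B_t\delta_1\otimes A^t\xi.
\]
At $y=0$ we have $cFe_{t-1}=(WB_{t-1})_{11}\,hA^t\xi\ne0$ by (R3). Hence
\[
J_t=I+\frac{(\delta_1\otimes u_t)\,c}{cFe_{t-1}}
\]
is analytic near $y=0$, and $J_tFe_{t-1}=e_t$. This gives $Q(y)v=y$.

At $y=0$, $\det J_t=(B_t)_{11}/(WB_{t-1})_{11}$, which is nonzero for $t<N$. The matrix $J_N$ differs from $I$ by rank at most one. So $\ker Q(0)$ has dimension at most one, and it contains $v$. Finally, at $y=0$ each $J_t-I$ has range in the $F$-invariant space $\mc{X}$.
\end{proof}

Let $\kappa=(K_{N+1},\dots,K_{T-1})$ collect the next local gains, and put
\[
R(\kappa)=FJ_{T-1}F\cdots FJ_{N+1}F,\qquad M(\kappa)=R(\kappa)Q(0).
\]

\begin{lem}\label{lem_obs}
Under~\eqref{eq_T}, there is a real $\kappa$ for which $R(\kappa)$ is invertible and $(M(\kappa),c)$ is observable.
\end{lem}
\begin{proof}
Each property is the nonvanishing of a polynomial in $\kappa$, and $R(0)$ is invertible. It suffices to refute the assumption that $(M(\kappa),c)$ is unobservable for every complex $\kappa$. We complexify all spaces.

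\textbf{Step 1: a hidden mode is rarely seen.} Under this assumption, the variety
\[
\{(\kappa,\nu,x):\ x\ne0,\ M(\kappa)x=\nu x,\ cx=0\}
\]
projects onto the space of all $\kappa$. By generic smoothness, the projection has a local holomorphic section near every $\kappa$ outside a proper algebraic subset. Differentiating this section in any direction gives
\[
\dot Mx=(\nu I-M)\dot x+\dot\nu x,\qquad c\dot x=0.
\]
The space $(\nu I-M)\ker c+\C x$ has dimension at most $nN-1$, because $\nu I-M$ annihilates $x\in\ker c$. Choose a row $\psi\ne0$ that annihilates this space. Then $\psi\dot Mx=0$ in every direction.

For $N<t<T$, factor $M=M'J_tM''$ at time $t$, and put $\psi_t=\psi M'$ and $x_t=M''x$. Varying only $K^i_t$ gives $\psi^i_t\dot K^i_tC_ix^i_t=0$ for all $\dot K^i_t$. Therefore
\begin{equation}\label{eq_alt}
\psi^i_t=0\quad\text{or}\quad C_ix^i_t=0.
\end{equation}
At $\kappa=0$ we have $\psi^i_t=\psi(W^{T-t}\delta_i\otimes A^{T-t})$. By Lemma~\ref{lem_sparse}(i), for each agent $i$ and any $N$ times, the linear map $\psi\mapsto(\psi^i_t)_t$ is then injective. These finitely many maps remain injective for small $\kappa$. So for small $\kappa$, by~\eqref{eq_alt}, each agent has $C_ix^i_t\ne0$ at no more than $N-1$ times.

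Normalize $\|x\|=1$ and let $\kappa\to0$. Along a subsequence, $x$ and $\nu$ converge and the exceptional times do not change. In the limit, $F^{T-N}Q(0)x=\nu x$ and $cx=0$. Put $w=Q(0)x$. Since $cv\ne0$, Lemma~\ref{lem_pulse} gives $w\ne0$. Also, for each $i$,
\begin{equation}\label{eq_rare}
C_i(F^sw)^i=0
\end{equation}
for all but at most $N-1$ of the times $s=1,\dots,T-N-1$.

\textbf{Step 2: the mode obeys a short recurrence.} Modulo $\mc{X}$ we have $w\equiv F^Nx$ and $F^Tx\equiv\nu x$, so $F^Tw\equiv\nu w$. Write $w=\sum_jf_j\otimes w_j$, where $f_j$ is an eigenvector of $W$ for $\mu_j$. Then
\[
(\mu_j^TA^T-\nu I)w_j\in\Xi\qquad\text{for all }j.
\]
By (R2), $\nu/\mu_j^T$ is an eigenvalue of the power $A^T$ for at most one $j$. For all other $j$ we get $w_j\in\Xi$.

For the exceptional $j$, the class of $w_j$ modulo $\Xi$ is annihilated by $z^T-\nu/\mu_j^T$ and by $\det(zI-A)$, evaluated at $A$. The first polynomial has simple roots, so their greatest common divisor has degree at most $q(T)$. Multiply this divisor (or $1$, if no $j$ is exceptional) by the characteristic polynomial of $A|_\Xi$. We obtain a polynomial $\pi$ of degree $r\le q(T)+2$, whose roots are eigenvalues of $A$, with $\pi(A)w_j=0$ for every $j$.

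\textbf{Step 3: contradiction.} Equation~\eqref{eq_rare} reads $\sum_j\mu_j^s(f_j)_iC_iA^sw_j=0$, and~\eqref{eq_T} gives $T-N-1\ge r(2N-1)$. Apply Lemma~\ref{lem_sparse}(ii) to each row. As $(f_j)_i\neq0$, we find $C_iA^sw_j=0$ for all $i,j,s$. Observability forces $w=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(i) Fix $\kappa$, $R$ and $M$ from Lemma~\ref{lem_obs}. For $b\in\R^{nN}$ and small $\epsilon\ne0$, use Lemma~\ref{lem_pulse} with $y=\epsilon b$, and set $J_T=I+vc/\epsilon$. The monodromy $\Psi=J_TRQ(\epsilon b)$ has the same characteristic polynomial as
\begin{equation}\label{eq_key}
RQ(\epsilon b)J_T=RQ(\epsilon b)+Rb\,c.
\end{equation}
The right side extends analytically to $\epsilon=0$, where it equals $M+Rbc$. Since $(M,c)$ is observable and $R$ is invertible, $b\mapsto\det(zI-M-Rbc)$ is an affine bijection onto the real monic polynomials of degree $nN$. Let $b^*$ give the desired polynomial. By the implicit function theorem at $(b^*,0)$, for every small $\epsilon\ne0$ some real $b$ gives exactly this polynomial in~\eqref{eq_key}.

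(ii) and (iii) Let $\mc{C}$ be the range of $A^n$, and let $\mc{Z}$ be its intersection with the unobservable subspace of $(A,H)$. The plant induced on $\mc{C}/\mc{Z}$ is nonsingular and observable. Its eigenvalues are among those of $A$, so regularity and~\eqref{eq_T} persist. If $\mc{C}\neq\mc{Z}$, use (i) to make its monodromy nilpotent, and lift the gains to matrices with range in $\mc{C}$. Otherwise use zero gains.

The subspaces $\R^N\otimes\mc{Z}\subseteq\R^N\otimes\mc{C}$ are invariant under $\Psi$. On the first, $\Psi=(W\otimes A|_{\mc{Z}})^T$. On the two successive quotients, $\Psi$ is nilpotent. As $\rho(W)=1$, detectability gives $\rho(\Psi)<1$. In case (iii), $\mc{Z}=0$ and $\Psi$ is nilpotent.

Conversely, let all agents start with the same error $x$ in the unobservable subspace of $(A,H)$. Their errors then equal $A^kx$ for any gains, so detectability is necessary.
\end{proof}

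A statement for almost every $W$ cannot have a period of smaller order.

\begin{thm}\label{thm_ring}
Let $\mc{G}$ be the self-damped directed ring. Let $A=\diag(a_1,\dots,a_n)$ with $n\ge2$, and let each $C_i$ have at most one nonzero column. If $W_{ii}|a_l|\ge3/2$ for all $i,l$, then no local gains of period $T<N/2$ are stabilizing.
\end{thm}
\begin{proof}
A closed walk of length $2T<N$ in the ring uses only self-links. Hence $\tr\Psi^2=\sum_i\tr\Psi_i^2$, where $\Psi_i$ is the product over one period of the matrices $W_{ii}(I-K^i_tC_i)A$. These differ from $W_{ii}A$ in one fixed column. So $\Psi_i$ has real eigenvalues, and $n-1$ of them have the form $(W_{ii}a_l)^T$. Thus $nN\rho(\Psi)^2\ge N(n-1)(3/2)^{2T}$, which gives $\rho(\Psi)^2\ge9/8$.
\end{proof}

For instance, let $n=N\ge3$, let the $a_l\ge3$ be distinct, and let agent $i$ use only its own measurement of state $i$. For almost every $W$ with $W_{ii}>1/2$, the composite system is observable by (R1) and (R2), and period $7N$ works. No period below $N/2$ does. In particular, \cite[Lemma 2]{DP} does not hold for constant block-diagonal gains.

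\subsection{Constant Gains}
One may hope to recover constant gains by choosing the weights well. We show that this fails for the simplest plant with two parent components,
\begin{equation}\label{eq_two}
A=\diag(a_1,a_2),\qquad a=\min(a_1,a_2)>0.
\end{equation}
One agent measures state 1, another measures state 2, and the rest measure nothing. Let $\rho^*$ be the infimum of $\rho(P)$, where $P=(I-KD_H)(W\otimes A)$, over $W\in\mc{W}(\mc{G})$ and constant local gains $K$. By continuity, allowing zero weights does not change $\rho^*$.

Write $J^i=I-K^iC_i$. If $C_i$ involves only state 1, only state 2, or neither, then $J^i$ has the respective form
\begin{equation}\label{eq_J}
\begin{pmatrix}*&0\\ *&1\end{pmatrix},\qquad
\begin{pmatrix}1&*\\ 0&*\end{pmatrix},\qquad I.
\end{equation}

\begin{thm}\label{thm_line}
Let $\mc{G}$ be the self-damped undirected line on $N\ge22$ agents. For the plant~\eqref{eq_two}, let agent 1 measure state 1 and agent $N$ measure state 2. Then
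\[
\rho^*\ge a\,(2N)^{-1/k_0},\qquad k_0=2\lfloor(N-4)/18\rfloor.
\]
Hence, for every $a>1$ and all large $N$, no stochastic weights and constant local gains give a stable estimator.
\end{thm}
\begin{proof}
Let $k\le N-4$ be positive and even. Expand $\tr P^k$ over closed walks on pairs (agent, state). By~\eqref{eq_J}, a closed walk that changes state visits both $\{1,2\}$ and $\{N-1,N\}$, so it is longer than $k$. Therefore
\[
\tr P^k=a_1^k\tr(G_1W)^k+a_2^k\tr(G_2W)^k.
\]
Here $G_1$ and $G_2$ are real diagonal matrices that agree with $I$ outside $\{1,2\}$ and $\{N-1,N\}$, respectively.

Split the line after agent $\lfloor N/2\rfloor$. Let $Z_1$ be the principal submatrix of $G_1W$ on the left half, and $Z_2$ that of $G_2W$ on the right half. A closed walk of length $k$ that meets the right half avoids $\{1,2\}$. Its weight in $G_1W$ is thus its nonnegative weight in $W$. The symmetric statement holds for $G_2W$, and every walk meets at least one half. With $Z=\diag(a_1Z_1,a_2Z_2)$, we obtain
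\begin{equation}\label{eq_tr}
\tr P^k\ge\tr Z^k+a^k\tr W^k\ge\tr Z^k+a^k.
\end{equation}
The last step holds because a stochastic tridiagonal matrix has a real spectrum that contains $1$.

Next, $Z$ has at most eight nonreal eigenvalues. The characteristic polynomial of a tridiagonal matrix depends only on its diagonal and on the products of opposite off-diagonal entries. So $Z_l$ has the spectrum of $G\Sigma$, with $\Sigma$ real symmetric and $G$ diagonal with all but at most two entries equal to one. If $G$ is invertible, $G\Sigma$ is self-adjoint for the form $x^*G^{-1}y$. This form vanishes on the sum of the root subspaces for the open upper half-plane~\cite{GLR}, and it is positive definite on a subspace of codimension two. So at most two eigenvalues lie in that half-plane. Continuity covers singular $G$.

Finally we use a power-sum argument going back to Cassels~\cite{Cassels}. Let $\zeta$ range over the $k_0$th powers of the nonreal eigenvalues of $Z$, and let $p_j=\sum\zeta^j\in\R$. If $p_1,\dots,p_9$ were all negative, then
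\[
\prod(1-\zeta u)=\exp\Big(-\sum_{j\ge1}p_ju^j/j\Big)
\]
would have a positive coefficient of $u^9$, although its degree is at most eight. So $p_j\ge0$ for some $j\le9$. For $k=jk_0\le N-4$ we then have $\tr Z^k\ge0$, and~\eqref{eq_tr} yields $2N\rho(P)^k\ge a^k$.
\end{proof}

When $a_1=a_2$, the best constant design on a long line is therefore asymptotically no better than ignoring the measurements. On the other hand, constant gains work perfectly if a directed cycle passes through both sensors. This contrast makes the design problem hard.

\begin{thm}\label{thm_np}
There is an absolute constant $a_0$ with the following property. Fix any plant~\eqref{eq_two}. Given an SC self-damped digraph and the two measuring agents, it is NP-hard to distinguish $\rho^*=0$ from $\rho^*\ge a/a_0$. In particular, if $a\ge a_0$, it is NP-hard to decide whether stochastic weights and stabilizing constant local gains exist.
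\end{thm}
\begin{proof}
Given a digraph $\mc{G}_0$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths $s_1\to t_1$ and $s_2\to t_2$~\cite{FHW}. We may assume that each path exists separately. We may also delete every node that is not on a walk from $\{s_1,s_2\}$ to $\{t_1,t_2\}$. Let $m$ nodes remain, and put $\ell=2m^2$.

Add a directed path from $t_1$ to $s_2$ through $\ell$ new nodes, called lane $U$. Add a directed path from $t_2$ to $s_1$ through $3\ell$ new nodes, called lane $V$. Add all self-links. The resulting network is SC and has $N=m+4\ell\le9m^2$ agents. The first node of $U$ measures state 1, and the first node of $V$ measures state 2. Only the first two nodes of a lane can have $C_i\neq0$.

\textbf{Disjoint paths exist.} Together with the lanes they form a cycle. Let each agent on the cycle give weight one to its predecessor, and each other agent to its parent in a forest directed away from the cycle. Take $J^i=\diag(0,1)$ at the first sensor, $J^i=\diag(1,0)$ at the second, and $J^i=I$ elsewhere. Then $P$ is nilpotent, so $\rho^*=0$.

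\textbf{Disjoint paths do not exist.} We show that $\rho(P)>1$ for every design once $m\ge m_0$ and $a\ge a_0$, for absolute constants $m_0,a_0$. This proves the theorem, because $P$ scales linearly with $A$ and instances with $m<m_0$ can be solved directly. If no such constants exist, there is a sequence of negative instances, plants and designs with
\[
m\to\infty,\qquad a\to\infty,\qquad\rho(P)\le1.
\]
All limits below refer to this sequence.

\textit{Step 1: short cycles have small gain.} Obtain $P_0$ from $P$ by deleting the two links that enter the lanes. Let $W_0$ be the principal submatrix of $W$ on $\mc{G}_0$. The spectrum of $P_0$ consists of that of $W_0\otimes A$ and the eigenvalues $\sigma$ of the blocks $W_{ii}J^iA$ on the lanes. The latter are real by~\eqref{eq_J}. For $k\le\ell$ we have $\tr P_0^k=\tr P^k$. For even $k\le\ell$ this gives
\[
(a_1^k+a_2^k)\tr W_0^k+\sum\sigma^k\le2N,
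\]
with every term nonnegative. In particular $|\sigma|\le(2N)^{1/(2m)}$.

Let $\bar a=\max(a_1,a_2)$ and $B=(\bar aW_0)^{2m}$. Then $|\tr B^j|\le(2N)^j$ for $1\le j\le m$. By Newton's identities, the $j$th coefficient of the characteristic polynomial of $B$ has modulus at most $(2N)^j$, so $\rho(B)\le4N$. As $(4N)^{1/(2m)}\le(6m)^{1/m}\le3$ for $m\ge4$, we conclude that $\rho(P_0)\le3$.

Define $\Delta(z)=\det(I-zP)/\det(I-zP_0)$. For $0\le z\le1/a$,
\begin{align}
|\log\Delta(z)|&=\Big|\sum_{k>\ell}\frac{z^k}{k}\big(\tr P_0^k-\tr P^k\big)\Big|\nonumber\\
&\le\frac{4N}{\ell}\sum_{k>\ell}(3/a)^k\longrightarrow0.\label{eq_D1}
\end{align}

\textit{Step 2: a formula for $\Delta$.} The transfer matrix of a lane is the ordered product over its nodes of
\[
z(1-W_{ii})(I-zW_{ii}J^iA)^{-1}J^iA.
\]
By~\eqref{eq_J}, the transfer matrices of $U$ and $V$ have the forms
\[
\begin{pmatrix}\alpha_1&0\\ \alpha_0&\alpha_2\end{pmatrix}
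\quad\text{and}\quad
\begin{pmatrix}\beta_1&\beta_0\\ 0&\beta_2\end{pmatrix}.
\]
Let $\omega_U,\omega_V$ be the weights of the links leaving the lanes, and let $Y=(I-wW_0)^{-1}$. The transfer through $\mc{G}_0$ is
\[
\Theta(w)=\begin{pmatrix}\Theta_{UU}&\Theta_{UV}\\ \Theta_{VU}&\Theta_{VV}\end{pmatrix}
=w\begin{pmatrix}\omega_UY_{t_1s_2}&\omega_VY_{t_1s_1}\\ \omega_UY_{t_2s_2}&\omega_VY_{t_2s_1}\end{pmatrix}.
\]
Write $\Theta^l=\Theta(a_lz)$ for $l=1,2$. The matrix $P-P_0$ is supported on the four columns of $t_1$ and $t_2$. The matrix determinant lemma therefore gives
\[
\Delta=\det\begin{pmatrix}
I-\Theta^1\diag(\alpha_1,\beta_1)&-\Theta^1\diag(0,\beta_0)\\
-\Theta^2\diag(\alpha_0,0)&I-\Theta^2\diag(\alpha_2,\beta_2)
\end{pmatrix}.
\]
Expanding, we get
\begin{equation}\label{eq_D2}
\Delta=\prod_{l=1,2}\big[(1-f_l)(1-g_l)-r_l\big]-r_0,
\end{equation}
where
\begin{align*}
f_l&=\alpha_l\Theta^l_{UU},& r_l&=\alpha_l\beta_l\Theta^l_{UV}\Theta^l_{VU},\\
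g_l&=\beta_l\Theta^l_{VV},& r_0&=\alpha_0\beta_0\Theta^1_{UV}\Theta^2_{VU}.
\end{align*}

\textit{Step 3: some term is large.} Lemma~\ref{lem_cross} gives $0\le\Theta_{UV}\Theta_{VU}\le\Theta_{UU}\Theta_{VV}$. Hence
\begin{equation}\label{eq_r}
|r_l|\le|f_lg_l|\qquad(l=1,2).
\end{equation}
Since $W$ is stochastic and $\rho(W_0)<1$, the rows of $\Theta(1)$ sum to one. The same inequality then gives $\Theta_{UU}(1)+\Theta_{VV}(1)\ge1$. By~\eqref{eq_J}, $\alpha_2(1/a_2)=\beta_1(1/a_1)=1$. So $f_2(1/a_2)+g_1(1/a_1)\ge1$. The functions $f_l,g_l,r_0$ are continuous on $[0,1/a]$ and vanish at $0$. There is thus a least $z^*\in(0,1/a]$ at which
\begin{equation}\label{eq_half}
\max(|f_1|,|f_2|,|g_1|,|g_2|,|r_0|)=1/2.
\end{equation}

\textit{Step 4: the terms cannot cancel.} Say that a function $\varphi$ has \textit{order} $k$ if it is identically zero, or if it has no zero on $(0,1/a]$ and $z\varphi'/\varphi=(k+o(1))\ell$ uniformly there. Orders add under multiplication.

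For $l=1,2$, $\alpha_l$ is a constant times $z^\ell$, divided by $\ell$ factors $1-\sigma z$. Each factor changes $z\varphi'/\varphi$ by at most $3/(a-3)$. So $\alpha_l$ has order 1, and likewise $\beta_l$ has order 3. Only the first two factors of a lane can be nondiagonal. Multiplying them out shows that $\alpha_0$ is $z^\ell$ times a polynomial of degree at most one, divided by $\ell+2$ factors $1-\sigma z$. The same holds for $\beta_0$ with $3\ell$ in place of $\ell$.

By Mason's gain formula~\cite{Mason}, each entry of $\Theta(w)$ is a nonnegative combination of terms
\[
w^j\det(I-wW')/\det(I-wW_0),\qquad j\le m,
\]
with $W'$ a principal submatrix of $W_0$. We have $\rho(W')\le\rho(W_0)\le3/\bar a$. At $w=a_lz$ each term is therefore positive, with $|z\varphi'/\varphi|\le m+6m/(a-3)=o(\ell)$. So the entries of $\Theta^l$ have order 0.

It follows that $f_l,g_l,r_l$ have orders $1,3,4$, and that $r_0$ is a polynomial of degree at most two times a function of order 4. Put $z=z^*(1+s/\ell)$ with $s\in[-1,0]$. A function of order $k$ equals $\varphi(z^*)(e^{ks}+o(1))$, uniformly in $s$. On this interval all seven functions are bounded by $1/2$, by~\eqref{eq_r} and the choice of $z^*$. Along a subsequence they converge uniformly:
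\[
f_l\to\bar f_le^s,\quad g_l\to\bar g_le^{3s},\quad r_l\to\bar r_le^{4s},\quad r_0\to p(s)e^{4s},
\]
where $p$ is a polynomial of degree at most two. From~\eqref{eq_D1} and~\eqref{eq_D2},
\[
\prod_{l=1,2}\big[(1-\bar f_le^s)(1-\bar g_le^{3s})-\bar r_le^{4s}\big]-p(s)e^{4s}=1.
\]
The functions $s^je^{ks}$ are linearly independent. The coefficients of $e^s$ and $e^{2s}$ give $\bar f_1+\bar f_2=\bar f_1\bar f_2=0$. So $\bar f_l=0$, and $\bar r_l=0$ by~\eqref{eq_r}. The coefficients of $e^{3s}$ and $e^{6s}$ then give $\bar g_l=0$, and finally $p=0$. At $s=0$ this contradicts~\eqref{eq_half}.
\end{proof}

\section{Application to Structured Systems}\label{sec_app}
Let the nonzero entries of $A$ be free parameters. As in~\cite{DK}, a \textit{parent} component is a strongly connected component of the system digraph with no outgoing link. Observability of the composite system forces $D_H$ to have rank at least $N(n-\operatorname{rank}A)$. This is why~\cite{DK} supplies the rank-recovering measurements to every agent. Stable estimation does not need them.

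\begin{cor}
Let $A$ have any structure and any S-rank, and let $\mc{G}$ be SC and self-damped. Suppose that one state in each parent component is measured by some agent. For almost all parameters of $A$ and almost every $W$, local gains of period $(2n+5)N$ bring the noise-free error to zero in finite time. If the system digraph is self-damped, period $7N$ suffices.
\end{cor}
\begin{proof}
Every state has a path to a measured state. In this case, for almost all parameters, $(A,H)$ has no nonzero unobservable eigenvalue~\cite{HM}. Apply Theorem~\ref{thm_main}(iii) with $q(T)\le n$. If the diagonal of $A$ is free, a diagonal choice of $A$ shows that the discriminant of $\det(zI-A^{7N})$ is a nonzero polynomial in the parameters. Hence $q(7N)=1$ almost everywhere.
\end{proof}

\section{Illustrative Examples}\label{sec_ex}
Both examples have a scalar plant $A=a\ge4$. Agent 1 measures it, and measurements are not shared.

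First take two agents with
\[
W=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}.
\]
A constant gain gives $P=a\diag(g,1)W$, with determinant $a^2g/2$ and trace $3a(g+1)/4$. Stability requires $|g|<1/8$, and then the trace exceeds 2. So no constant gain works with these weights.

Now alternate the gains $1$ and $10$, that is, $g=0$ and $g=-9$. After the first step, any error is a multiple of $(0,1)^\top$. The second step turns it into a multiple of $(-3,1)^\top$. Since $W(-3,1)^\top=(-2,0)^\top$, the third step removes it, for every $a$. Agent 1 overcorrects its own estimate so that its neighbor's average becomes exact.

Next take three agents with
\[
W=\frac14\begin{pmatrix}2&2&0\\1&2&1\\1&1&2\end{pmatrix}.
\]
This matrix is nonsingular, and $(W\otimes A,D_H)$ is observable. Yet the difference between the errors of agents 2 and 3 is multiplied by $a/4$ at every step, whatever the gains. The second condition of Theorem~\ref{thm_exact}(c) fails. By Theorem~\ref{thm_main}, almost every perturbation of the weights removes this obstruction.

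\section{Concluding Remarks}\label{sec_con}
On an SC self-damped network with almost any scalar weights, one exchange of estimates per step is enough to track every detectable plant, provided the local gains are periodic. With constant gains, the same protocol can fail for all stochastic weights, and recognizing the networks on which it works is NP-hard.

The periodic design requires the agents to share the time index modulo $T$. It uses one large gain per period, and we have not bounded its noise amplification or its sensitivity to model errors. Quantifying these is a natural next step. It also remains open whether the factor $q(T)$ can be removed from~\eqref{eq_T}, and whether a period independent of $N$ suffices when the weights are optimized as well.

\begin{thebibliography}{99}
\bibitem{CS} F. S. Cattivelli and A. H. Sayed, ``Diffusion strategies for distributed Kalman filtering and smoothing,'' \textit{IEEE Trans. Autom. Control}, vol. 55, 2010.
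\bibitem{DK13} M. Doostmohammadian and U. A. Khan, ``On the genericity properties in networked estimation: Topology design and sensor placement,'' arXiv:1208.3691, 2012.
\bibitem{DP} M. Doostmohammadian and M. Pirani, ``On the design of resilient distributed single time-scale estimators: A graph-theoretic approach,'' arXiv:2505.01757, 2025.
\bibitem{survey} M. Doostmohammadian \textit{et al.}, ``Distributed algorithms for filtering, estimation, and fault detection over cyber-physical-systems: A tutorial and survey,'' arXiv:2609.29640, 2026.
\bibitem{DK} M. Doostmohammadian and U. A. Khan, ``Minimal sufficient conditions for structural observability/controllability of composite networks via Kronecker product,'' arXiv:1912.03470, 2019.
\bibitem{Hao} Y. Hao, Q. Wang, Z. Duan, and G. Chen, ``Controllability of Kronecker product networks,'' \textit{Automatica}, vol. 110, 108597, 2019.
\bibitem{KJ} U. A. Khan and A. Jadbabaie, ``Networked estimation under information constraints,'' arXiv:1111.4580, 2011.
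\bibitem{PM} S. Park and N. C. Martins, ``A class of LTI distributed observers for LTI plants: Necessary and sufficient conditions for stabilizability,'' arXiv:1401.0926, 2014.
\bibitem{WM} L. Wang and A. S. Morse, ``A distributed observer for a time-invariant linear system,'' \textit{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{MS} A. Mitra and S. Sundaram, ``Distributed observers for LTI systems,'' \textit{IEEE Trans. Autom. Control}, vol. 63, 2018.
\bibitem{Fattore} G. Fattore, M. E. Valcher, R. Gao, and G.-H. Yang, ``Distributed state estimation of discrete-time LTI systems via Jordan canonical representation,'' arXiv:2603.10656, 2026.
\bibitem{AM} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \textit{IEEE Trans. Autom. Control}, vol. 26, 1981.
\bibitem{AW} D. Aeyels and J. L. Willems, ``Pole assignment for linear time-invariant systems by periodic memoryless output feedback,'' \textit{Automatica}, vol. 28, pp. 1159--1168, 1992.
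\bibitem{ArW} Z. Artstein and G. Weiss, ``State nullification by memoryless output feedback,'' \textit{Math. Control Signals Systems}, vol. 17, pp. 38--56, 2005.
\bibitem{Wang} X. Wang, ``Grassmannian, central projection, and output feedback pole assignment of linear systems,'' \textit{IEEE Trans. Autom. Control}, vol. 41, 1996.
\bibitem{RSW} J. Rosenthal, J. M. Schumacher, and J. C. Willems, ``Generic eigenvalue assignment by memoryless real output feedback,'' \textit{Systems Control Lett.}, vol. 26, 1995.
\bibitem{Fomin} S. Fomin, ``Loop-erased walks and total positivity,'' \textit{Trans. Amer. Math. Soc.}, vol. 353, 2001.
\bibitem{GLR} I. Gohberg, P. Lancaster, and L. Rodman, \textit{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.
\bibitem{Cassels} J. W. S. Cassels, ``On the sums of powers of complex numbers,'' \textit{Acta Math. Acad. Sci. Hungar.}, vol. 7, 1956.
\bibitem{FHW} S. Fortune, J. Hopcroft, and J. Wyllie, ``The directed subgraph homeomorphism problem,'' \textit{Theoret. Comput. Sci.}, vol. 10, 1980.
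\bibitem{Mason} S. J. Mason, ``Feedback theory: Further properties of signal flow graphs,'' \textit{Proc. IRE}, vol. 44, 1956.
\bibitem{HM} S. Hosoe and K. Matsumoto, ``On the irreducibility condition in the structural controllability theorem,'' \textit{IEEE Trans. Autom. Control}, vol. 24, 1979.
\end{thebibliography}
\end{document}
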